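\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Exact worst-case exponents for post-Dantzig prediction in non-sparse ``large $p$ and small $n$'' models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a linear model is not sparse, a sub-model chosen by the Dantzig selector is biased, and one may try to repair it by refitting or by adjusting for the omitted variables. We determine how far such repairs can improve prediction. Consider a fixed standardized design satisfying a restricted eigenvalue condition, a bounded signal, standard Gaussian noise, and all tuning parameters above a level $\tau\ge\sqrt{2\log p/n}$. Measure prediction error in excess of the best sub-model of a fixed size $s$. For the LASSO this excess is $O(\tau^2)$. We prove that the worst-case exponent of $\tau^2$ is $0.4085\ldots$ for the best-tuned Dantzig selector, and that a best-tuned adjustment by one linear index raises it to $0.6109\ldots$. No predictor in the span of the selected variables has a larger exponent, even if it pools the variables selected at all these tuning parameters. Both exponents solve explicit equations. In the lower bounds, $s$ and the restricted eigenvalue constant may depend on the distance to the critical exponent, and $\tau$ must exceed a large multiple of $\sqrt{\log n/n}$. For Gaussian random designs with $\log p$ a small fixed multiple of $n$, the lower bound covers every measurable function of the selected variables.

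\medskip
{\it Keywords.} Dantzig selector, excess prediction error, non-sparse model, oracle inequality, post-selection adjustment.

\medskip
{\it AMS subject classification}: 62J07, 62J05, 90C05.

\medskip
{\it Running head.} Limits of post-Dantzig prediction.
\end{abstract}

\newpage

\noindent{\large\bf 1. Introduction}
\medskip

A working model is usually judged by comparing its prediction error with that of the best sub-model of a given size. If the full model is not sparse, even the best sub-model has a large error. A bound by a multiple of that error then says little, and the quantity of interest is the difference between the two errors. For the LASSO, Koltchinskii, Lounici and Tsybakov (2011) showed that this difference is of order at most $s\log p/n$ under a restricted eigenvalue condition, whatever the true coefficients are. Here $s$ is the size of the competing sub-model.

The Dantzig selector of Cand\`es and Tao (2007) is often regarded as equivalent to the LASSO, but the results behind this view need some form of sparsity. Bickel, Ritov and Tsybakov (2009) compared the two prediction errors when one of the solutions has few nonzero entries. Their oracle inequality for the Dantzig selector assumes an approximation error of order $s\log p/n$. In Koltchinskii (2009) the competitor has to satisfy a population form of the Dantzig constraint. The inequalities of Bertin, Le Pennec and Rivoirard (2011) and de Castro (2013) have $\ell_1$ remainders that need not be small without sparsity; see also Ye and Zhang (2010) for $\ell_r$ balls. On the other side, Efron, Hastie and Tibshirani (2007) and Meinshausen, Rocha and Yu (2007) found in simulations that the Dantzig selector can predict worse than the LASSO. The latter authors also gave a three-variable example in which one wrong variable replaces two correct ones.

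Several methods add a second stage to the Dantzig selector. The Gaussian Dantzig selector refits the selected variables by least squares, and the Double Dantzig selector (James and Radchenko 2009) selects among them again. Lin, Zhu and Gai (2010) designed a second stage for non-sparse models. They keep a small sub-model, combine the other variables into an index weighted by their Dantzig coefficients, and adjust for this index nonparametrically. They argue that this improves prediction regardless of sparsity and of the tuning parameter. Their proposal raises two questions. How large is the improvement in the worst case? Could another second stage do better?

We answer both at the level of exponents. The design is fixed and standardized and satisfies a restricted eigenvalue condition, the signal is bounded, $s$ is fixed, and the tuning parameter may take any value above $\tau\ge\sqrt{2\log p/n}$. Let
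$$\alpha_1=0.4085\ldots,\qquad \alpha_0=0.6109\ldots$$
be the constants defined in (3.1) below. With the best tuning, the excess error of the Dantzig selector is $O(\tau^{2\alpha})$ for every $\alpha<\alpha_1$. A linear form of the adjustment of Lin, Zhu and Gai extends this to every $\alpha<\alpha_0$. For each larger exponent we give a counterexample, valid when $\tau$ is small but exceeds a large multiple of $\sqrt{\log n/n}$. In the second case the example defeats every linear combination of the variables selected anywhere on this part of the path.

Thus one index improves the worst-case exponent, and further use of the selected variables cannot improve it again. To our knowledge, neither these exponents nor a polynomial gap between the LASSO and the best-tuned Dantzig selector under such a design condition has appeared before.

Section~2 recalls the Dantzig selector and the LASSO benchmark. Section~3 states the upper and lower bounds, and Section~4 constructs the examples. Section~5 compares the rates and describes their scope. The proofs are in the Appendix.

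\bigskip
\noindent{\large\bf 2. A short review of the Dantzig selector}
\medskip

Let
$$\Y=f+\varepsilon,\qquad f=\X\beta,\qquad \varepsilon\sim N(0,I_n),\eqno(2.1)$$
where $\X$ is a fixed $n\times p$ matrix with columns $x_1,\ldots,x_p$. On $\mathbb R^n$ write $\ip{u}{v}=u'v/n$ and $\|u\|^2=\ip{u}{u}$. For coefficient vectors, $|b|_1$ and $|b|_2$ are the usual norms and $|b|_0$ counts the nonzero entries. The excess error of a fitted vector $g$ is
$$\Delta_s(g)=\|g-f\|^2-\min_{|b|_0\le s}\|\X b-f\|^2 .$$

For $\lambda>0$, a Dantzig selector $b_\lambda$ is a solution of
$$\min|b|_1\quad\mbox{subject to}\quad\max_j|\ip{x_j}{\Y-\X b}|\le\lambda .\eqno(2.2)$$
If there are several solutions, $b_\lambda$ is any choice that is measurable in $\lambda$. Linear programming duality gives
$$|b_\lambda|_1=\max\Big\{\ip{\X z}{\Y}-\lambda|z|_1:\ \max_j|\ip{x_j}{\X z}|\le1\Big\},\eqno(2.3)$$
and a maximizer $z_\lambda$ can be chosen piecewise constant in $\lambda$. A feasible pair $(b,z)$ is optimal if and only if
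$$\begin{array}{ll}
\ip{x_j}{\X z}={\rm sign}(b_j)&\mbox{whenever } b_j\ne0,\\[1mm]
\ip{x_j}{\Y-\X b}=\lambda\,{\rm sign}(z_j)&\mbox{whenever } z_j\ne0 .
\end{array}\eqno(2.4)$$

Fix $\tau\ge\sqrt{2\log p/n}$. Equality corresponds to the tuning parameter of Cand\`es and Tao (2007). By the Gaussian tail bound, the event
$${\cal E}=\Big\{\max_j|\ip{x_j}{\varepsilon}|\le\tau\Big\}$$
has probability at least $1-(\pi\log p)^{-1/2}$. We use two conditions, neither of which requires $\beta$ to be sparse.
\begin{itemize}
\item[(C1)] $\|x_j\|=1$ for all $j$, and $\|f\|\le1$.
\item[(C2)] For some $\kappa\ge1$, $|b|_2\le\kappa(\|\X b\|+\tau|b|_1)$ for all $b\in\mathbb R^p$.
\end{itemize}
Condition (C2) is a strong form of the restricted eigenvalue condition. It is the form that Raskutti, Wainwright and Yu (2010) established for Gaussian designs.

Let $b^L$ minimize $\|\Y-\X b\|^2+4\tau|b|_1$. The inequality of Koltchinskii, Lounici and Tsybakov (2011) takes the following form here: on ${\cal E}$, if $4\kappa\sqrt s\,\tau\le1$, then
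$$\Delta_s(\X b^L)\le16\kappa^2s\tau^2 .\eqno(2.5)$$
To check it, let $b^*$ be a best $s$-sparse vector, with support $S$, and put $\delta=b^L-b^*$. Optimality of $b^L$ and (C2) give
$$\ip{\X\delta}{\X b^L-f}\le4\tau|\delta_S|_1-\tau|\delta|_1\le4\kappa\sqrt s\,\tau\|\X\delta\|.$$
Now use $\Delta_s(\X b^L)=2\ip{\X\delta}{\X b^L-f}-\|\X\delta\|^2$.

\bigskip
\noindent{\large\bf 3. Limits of post-Dantzig prediction}
\medskip

\noindent{\bf 3.1 Adjusted model.} Given $\lambda$ and a threshold $\varsigma\ge0$, the working model is $\tilde I=\{j:|b_{\lambda,j}|>\varsigma\}$. Following Lin, Zhu and Gai (2010), summarize the other variables by the index $V=\sum_{j\notin\tilde I}b_{\lambda,j}x_j$. For a slope $\vartheta\in[0,1]$ define
$$\hat f_{\lambda,\varsigma,\vartheta}=\vartheta V+P_{\tilde I}(\Y-\vartheta V),$$
where $P_I$ is the projection onto the span of the columns in $I$. The choice $\vartheta=0$ gives the Gaussian Dantzig selector. The choice $\vartheta=1$ with a large threshold gives $\X b_\lambda$.

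For $k>1$ put $a=2k-1$ and
$$G_0(k)=\frac{a^a}{(a-1)^{a+1}},\qquad
G_1(k)=\Big(\frac{k}{k-1}\Big)^k\big(\sqrt k-\sqrt{k-1}\big)^2 .$$
Since $\{x/(x-1)\}^x$ is decreasing, both functions decrease strictly from $\infty$ to $0$. For $\rho\in\{0,1\}$ define $k_\rho$ and $\alpha_\rho$ by
$$G_\rho(k_\rho)=1,\qquad\alpha_\rho=1-1/k_\rho .\eqno(3.1)$$

\medskip
\noindent{\bf 3.2 Upper bounds.} The first theorem shows what the best tuning achieves.

\medskip
{\bf Theorem 3.1} {\it Assume (C1) and (C2), and let $s\ge1$. The following bounds hold on ${\cal E}$.

(i) If $0<\alpha<\alpha_1$, then
$$\inf_{\lambda\ge\tau}\Delta_s(\X b_\lambda)\le C(\alpha,\kappa)\,(s\tau^2)^\alpha .$$

(ii) If $0<\alpha<\alpha_0$, then
$$\inf\Delta_s(\hat f_{\lambda,\varsigma,\vartheta})\le C(\alpha,\kappa,s)\,\tau^{2\alpha},$$
where the infimum is over $\lambda\ge\tau$, $\vartheta\in[0,1]$ and thresholds with $|\tilde I|\le s$.}

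\medskip
{\bf Remark 3.1} The proof compares different points of the path. If the fit stays worse than the best sub-model while $\lambda$ decreases, then $\lambda|b_\lambda-b^*|_1$ must grow like a power of $1/\lambda$. This quantity is bounded, so the failure can last only over a limited range of $\lambda$. The power is found from the Gram matrix of the primal and dual solutions. Studying a worst case through such a Gram matrix is similar in spirit to the method of Drori and Teboulle (2014) for gradient algorithms.

\medskip
\noindent{\bf 3.3 Lower bounds.} Let $\hat{\cal T}$ be the union of the supports of all solutions of (2.2), over all $\lambda\ge\tau$.

\medskip
{\bf Theorem 3.2} {\it Let $\rho\in\{0,1\}$ and $\alpha_\rho<\alpha<1$. There are positive constants $s,\kappa,A,c,\tau_0$, depending only on $\rho$ and $\alpha$, with the following property. Whenever $p>n$ and
$$\max\Big\{\sqrt{2\log p/n},\ A\sqrt{\log n/n}\Big\}\le\tau\le\tau_0,$$
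there are $\X$ and $\beta$ satisfying (C1) and (C2) such that, with probability at least $1-1/n$:

(i) if $\rho=1$, then $\Delta_s(\X b)\ge c\tau^{2\alpha}$ for every $\lambda\ge\tau$ and every solution $b$ of (2.2);

(ii) if $\rho=0$, then $\Delta_s(g)\ge c\tau^{2\alpha}$ for every $g$ in the span of $\{x_j:j\in\hat{\cal T}\}$.}

\medskip
The bounds hold simultaneously in $\lambda$, so they cover every data-driven choice of $\lambda\ge\tau$. Part (ii) covers the Gaussian Dantzig selector, the Double Dantzig selector and all averages of their fits. The choice $\tau=\sqrt{2\log p/n}$ is allowed when $p\ge n^{A^2/2}$ and $\log p/n$ is small.

To include nonparametric adjustments, we consider a random design and an independent new covariate vector $X$. The excess error of a prediction rule $m$ is then
$$E\{m(X)-\beta'X\}^2-\min_{|b|_0\le s}E(b'X-\beta'X)^2,\eqno(3.2)$$
with expectations taken over $X$ alone.

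\medskip
{\bf Corollary 3.3} {\it Let $\rho\in\{0,1\}$ and $\alpha_\rho<\alpha<1$. There are positive constants $s,\kappa,c,\tau_0$, depending only on $\rho$ and $\alpha$, with the following property. Fix $0<\tau\le\tau_0$ and let $p=\lfloor\exp(n\tau^2/4)\rfloor$. For large $n$ there are a correlation matrix $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$ and a vector $\beta$ with $\beta'\Sigma\beta\le1$ such that, for independent $N(0,\Sigma)$ covariate vectors and with probability tending to one, (3.2) is at least $c\tau^{2\alpha}$

(i) if $\rho=1$, for every rule $m(X)=b'X$ with $b$ solving (2.2) at some $\lambda\ge\tau$;

(ii) if $\rho=0$, for every measurable rule $m$ that uses only the covariates in $\hat{\cal T}$ and the first $p/2$ covariates.}

\medskip
The rule in (ii) may depend on the training sample in any way. It includes the predictors (3.10)--(3.12) of Lin, Zhu and Gai (2010), with any kernel, bandwidth and instrument matrix, when their additional variables are the first few omitted covariates.

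\bigskip
\noindent{\large\bf 4. Construction of the design}
\medskip

The design contains useful variables at geometrically spaced levels of correlation with $f$. At each level there is also a group of decoys, which satisfies the constraints in (2.2) at a smaller $\ell_1$ cost without improving prediction. This develops the idea of the example of Meinshausen, Rocha and Yu (2007). The additional difficulty is that the decoys of one level impose constraints at all other levels.

\medskip
\noindent{\bf 4.1 A self-similar system of vectors.} Let $k=1/(1-\alpha)>k_\rho$ and $a=2k-1$. The measure $\nu(du)=a(a+1)u^{-a-2}du$ satisfies $\int_1^\infty(u-1)\,d\nu=1$. For $r>1$ put
\begin{align*}
g_0(r)&=\int_{1/r}^\infty u(u-1)\,d\nu=(a+1)r^{a-1}\Big(\frac a{a-1}-r\Big),\\
g_1(r)&=-\int_{1/r}^\infty(u-1)\,d\nu=r^a(ar-a-1).
\end{align*}
The first function is strictly decreasing and the second is strictly increasing. At
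$$r_0=\frac a{a-1},\qquad r_1=\sqrt{\frac k{k-1}}\eqno(4.1)$$
we have $g_0(r_\rho)=\rho g_1(r_\rho)$ and $g_1(r_\rho)=G_\rho(k)<1$. Take $r=r_0$ if $\rho=0$, and take $r$ slightly larger than $r_1$ if $\rho=1$. Writing $g_i=g_i(r)$, we can then choose $\chi$ with
$$0\le g_0<g_1<\chi<1,\qquad g_0>0\ \mbox{ if }\rho=1.\eqno(4.2)$$

Let $q>1$ be close to one, $Q=q^{a+1}$ and $\eta=(q-1)^3$. Set $\eta_0=0$, $\eta_{-1}=-\eta/(Q-1)$, and $\eta_i=\eta$ for all other integers $i$. For a real number $R\ge2$ define
$$\varphi_i=\min\{1,(R-i)_+\}\,(q^{-i}-1+\eta_i).$$
For $\theta,N_0>0$ and $l\in\mathbb Z$ put
$$u_l=\theta q^{-l},\qquad N_l=N_0Q^l,\qquad\nu_l=N_l-N_{l-1}.$$
Fix an integer $J\ge1$. Let ${\cal H}$ be the space of square-summable sequences on $\mathbb Z$ with weights $\nu_l$, enlarged by orthonormal vectors $\xi_0,\ldots,\xi_J$ orthogonal to all sequences. In ${\cal H}$ define
$$f^\circ(l)=u_l{\bf 1}\{l\le J+R\},\qquad y_j(l)={\bf 1}\{l\le j\},\qquad v_j^\circ(l)=u_j\varphi_{l-j},$$
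$$D_j=\ip{y_j}{v_j^\circ},\qquad t_j=u_jD_j,\qquad v_j=v_j^\circ+\eta\sqrt{t_j}\,\xi_j .$$
We use $y_j$ for $-1\le j\le J$ and $v_j$ for $0\le j\le J$. The ratio $D_j/(u_jN_j)$ is a positive constant.

\medskip
{\bf Lemma 4.1} {\it There are $q$, $R$ and $c_1>0$, depending only on $\rho$ and $\alpha$, such that the following hold for all indices in these ranges.

(a) $\ip{y_l}{f^\circ-v_j}=u_jN_l$ if $l\in\{j-1,j\}$. Otherwise it lies in $[0,(1-c_1)u_jN_l]$.

(b) $\ip{y_l}{v_j}=D_j$ if $l\in\{j-1,j\}$. Otherwise $|\ip{y_l}{v_j}|<D_j$.

(c) $|\ip{v_l}{f^\circ-v_j}|\le(1-c_1)\chi u_jD_l$ and $0\le\ip{v_l}{f^\circ}\le\rho\chi t_l$.

(d) If $v=wv_j+w'v_{j+1}$ with $w,w'\ge0$ and $w+w'\ge q^{-2a}$, then $\|v\|^2\ge2\ip{v}{f^\circ}$.

(e) The joint Gram matrix of the vectors $y_j/\sqrt{N_j}$ and $v_j/\sqrt{t_j}$ has eigenvalues in $[c_1,1/c_1]$.}

\medskip
\noindent{\bf 4.2 Standardized columns.} Put $\bar x_j=y_j/N_j$ and $\bar d_j=v_j/(\chi D_j)$. Their squared norms are of order $1/N_j$. Choose the constant $N_0$ so that all their norms are at most $1/2$, and let $m_j=\lceil N_j\rceil$.

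By a simplex of size $m$ we mean $m$ unit vectors with pairwise inner products $-1/(m-1)$; they sum to zero. For $-1\le j\le J$ take a simplex $\{e_{j,i}:i\le m_j\}$. For $0\le j\le J$ take a simplex $\{\tilde e_{j,l,i}:l\in\{j-1,j\},\,i\le m_l\}$ of size $m_{j-1}+m_j$. Let all these simplices be orthogonal to each other and to ${\cal H}$. The {\it main columns} are
$$\begin{array}{ll}
\mbox{signal group }j:&\bar x_j+\sigma_je_{j,i},\quad i\le m_j;\\[1mm]
\mbox{decoy group }j:&\bar d_j+\frac12e_{l,i}+\tilde\sigma_j\tilde e_{j,l,i},\quad l\in\{j-1,j\},\ i\le m_l .
\end{array}\eqno(4.3)$$
The numbers $\sigma_j,\tilde\sigma_j\in[1/2,1]$ are chosen to give unit norms. The terms $\frac12e_{l,i}$ will let the decoys absorb the noise in the active constraints at no $\ell_1$ cost.

The Gram matrix of the main columns has eigenvalues in $[1/\kappa_0,\kappa_0]$, where $\kappa_0\ge1$ does not depend on $J$ or $\theta$. The upper bound follows from Lemma~4.1(e) and $m_j\asymp N_j$. For the lower bound, consider a linear combination of the columns. Its $\tilde e$-components control the decoy coefficients centered within groups. Its $e$-components then control the centered signal coefficients. By Lemma~4.1(e), its component in ${\cal H}$ controls the group sums divided by $\sqrt{N_j}$.

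Choose $\theta$ so that $u_J=\tau/2$. The number $p_0$ of main columns is $O(Q^J)$, and $\|f^\circ\|^2=O(Q^J\tau^2)$. Let $J$ be the largest integer with $Q^J\tau^2\le c_2$, for a small constant $c_2$. Since $Q=q^{2k}$, we obtain
$$\|f^\circ\|\le1,\qquad\kappa_0p_0\tau^2\le\tfrac12,\qquad
\theta^2=\tfrac14\tau^2Q^{J/k}\asymp\tau^{2\alpha}.\eqno(4.4)$$
In particular $p_0\le n/2$. Let $f$ be the projection of $f^\circ$ onto the span of the main columns, and embed this span isometrically in $\mathbb R^n$. It contains all $\bar x_j$, $\bar d_j$ and $e_{j,i}$, and inner products with its elements are the same for $f$ as for $f^\circ$.

The other $p'=p-p_0$ columns are placed in the orthogonal complement, of dimension $n'\ge n/2$. Theorem~1 of Raskutti, Wainwright and Yu (2010) states that an $n'\times p'$ matrix $Z$ with independent standard normal entries satisfies
$$|Zb|_2/\sqrt{n'}\ge\tfrac14|b|_2-9\sqrt{\log p'/n'}\,|b|_1\quad\mbox{for all }b,$$
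with probability at least $1-c'e^{-c''n'}$ for universal positive constants $c',c''$. If $\tau_0$ is small, then with positive probability this holds and all column lengths lie in $[\sqrt{n'}/2,2\sqrt{n'}]$. Fix such a matrix and standardize its columns. The two blocks are orthogonal, so the whole design satisfies (C1) and (C2), with $\kappa$ depending only on $\rho$ and $\alpha$.

\bigskip
\noindent{\large\bf 5. Comparison of the rates}
\medskip

The roots in (3.1) are $k_1\approx1.6907$ and $k_0\approx2.5705$. Table~1 lists the resulting exponents.

\begin{center}
{\bf Table 1.} Exponent of $\tau^2$ in the excess error under (C1) and (C2), for fixed $s$

\medskip
\begin{tabular}{l|c|c}
\hline\hline
Predictor&Exponent&Source\\\hline
Dantzig selector, best tuning&$0.4085\ldots$&Theorems 3.1(i), 3.2(i)\\
One-index adjustment, best tuning&$0.6109\ldots$&Theorems 3.1(ii), 3.2(ii)\\
Best fit from all selected columns&$0.6109\ldots$&Theorems 3.1(ii), 3.2(ii)\\
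LASSO, fixed tuning (upper bound)&$1$&(2.5)\\
\hline\hline
\end{tabular}
\end{center}

Each of the first three entries is the supremum of the $\alpha$ for which a bound $C(\alpha,\kappa,s)\tau^{2\alpha}$ holds for all $\kappa$ and $s$. We do not settle the endpoints $\alpha=\alpha_\rho$, or the exponents for one prescribed $\kappa$. The upper bounds concern the best tuning and do not provide a rule for finding it. The lower bounds do not cover $\lambda<\tau$, or a second stage that searches the unselected variables again. For random designs they are proved only in the regime of Corollary~3.3.

\bigskip
\noindent{\large\bf Appendix}
\medskip

The upper bounds rest on the following lemma.

\medskip
{\bf Lemma A.1} {\it Let $\rho\in\{0,1\}$, $1<k<k_\rho$ and $a=2k-1$. There are $\eta\in(0,1)$ and $C$, depending only on $\rho$ and $k$, with the following property. Let $D$ and $N$ be positive functions on $[\lambda_0,\lambda_1]\subset(0,\infty)$ such that
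$$T_\mu(\lambda):=D(\mu)+(\mu-\lambda)N(\mu)\le D(\lambda)\quad\mbox{for all }\lambda,\mu .$$
Suppose that bounded measurable families of vectors $v_\lambda,y_\lambda\in\mathbb R^n$ satisfy
\begin{align*}
\ip{v_\lambda}{v_\mu}&\le\{\lambda+(\rho+\eta)\mu\}D(\mu)&&\mbox{for }\lambda\le\mu,\tag{A.1}\\
\ip{y_\lambda}{y_\mu}&\le N(\mu)&&\mbox{for }\lambda\le\mu,\tag{A.2}\\
\ip{y_\mu}{v_\lambda}&\ge\max\{T_\mu(\lambda),-(1+\eta)D(\lambda)\}&&\mbox{for all }\lambda,\mu.\tag{A.3}
\end{align*}
Then $\lambda_1^aD(\lambda_1)\le C\lambda_0^aD(\lambda_0)$.}

\medskip
{\it Proof of Lemma A.1} \ The function $D$ is convex, decreasing and Lipschitz, $N$ is nonincreasing, and $D'=-N$ almost everywhere. By monotonicity we may assume $\lambda_1>4\lambda_0$.

We first extend all four functions to the right. Let $\lambda_2=\lambda_1+D(\lambda_1)/N(\lambda_1)$. On $(\lambda_1,\lambda_2)$ put
$$D(\lambda)=T_{\lambda_1}(\lambda),\quad N(\lambda)=N(\lambda_1),\quad y_\lambda=y_{\lambda_1},\quad v_\lambda=\frac{D(\lambda)}{D(\lambda_1)}v_{\lambda_1},$$
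and set all four to zero on $[\lambda_2,\infty)$. Then (A.1), (A.2) and the second bound in (A.3) persist by scaling. For the first bound in (A.3), it suffices to take $\mu\le\lambda_1\le\lambda$. Both sides are affine in $\lambda$ on $[\lambda_1,\lambda_2]$, and the bound holds at $\lambda_1$. It also holds at and beyond $\lambda_2$, because
$$T_\mu(\lambda_2)\le D(\lambda_1)-(\lambda_2-\lambda_1)N(\lambda_1)=0 .$$

Put $\ell=2\lambda_0$, $B=\ell^aD(\lambda_0)$ and $I=\int_\ell^\infty D(\lambda)\lambda^{a-1}d\lambda$. Integration by parts gives
$$I_1:=\int_\ell^\infty N(\mu)\mu^ad\mu=aI+\ell^aD(\ell)\in[aI,\ aI+B].$$
Consider the vectors
$$U=\int_\ell^\infty v_\lambda\lambda^{k-2}d\lambda,\qquad
U_0=\int_0^\ell2v_{\lambda_0}\lambda^{k-2}d\lambda,\qquad
W=\int_\ell^\infty y_\mu\mu^{k-1}d\mu .$$
By (A.1) and (A.2), integrating over the smaller variable first,
$$\|U\|^2\le2\Big(\frac1k+\frac{\rho+\eta}{k-1}\Big)I,\qquad\|U_0\|^2\le CB,\qquad\|W\|^2\le\frac2k(aI+B).\eqno({\rm A.4})$$
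For $0<\lambda<\ell\le\mu$, (A.3) gives
$$\ip{y_\mu}{2v_{\lambda_0}}\ge2D(\mu)+(2\mu-\ell)N(\mu)\ge T_\mu(\lambda).$$
Let $r=r_\rho$ be as in (4.1). Using the bound $T_\mu(\lambda)$ for $\lambda\le r\mu$ and the bound $-(1+\eta)D(\lambda)$ for $\lambda>r\mu$, we get
\begin{align*}
\ip{W}{U+U_0}&\ge\frac{r^{k-1}}{k-1}(I+I_1)-\frac{r^k}kI_1-\frac{1+\eta}{k}r^{-k}I\\
&\ge\frac{r^kM-(1+\eta)r^{-k}}k\,I-CB,\tag{A.5}
\end{align*}
where $M=2k^2/\{(k-1)r\}-a$.

Put $P=a-2k/r$, so that $r^{2k}P=G_\rho(k)>1$. If $\rho=0$, then $P=1/a$ and $M-P=2$. If $\rho=1$, then $\sqrt P=\sqrt k-\sqrt{k-1}$ and $M-P=2a(r-1)$. In both cases $M>0$ and
$$r^kM-r^{-k}>\frac{M-P}{\sqrt P}=2\sqrt{a\Big(1+\frac{\rho k}{k-1}\Big)} .$$
Hence, for small $\eta$, (A.4), (A.5) and the Cauchy--Schwarz inequality give $I\le C(\sqrt{IB}+B)$, and so $I\le CB$. Restricting the integral $I$ to $[\lambda_1/2,\lambda_1]$ completes the proof.\done

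{\it Proof of Theorem 3.1} \ Put $k=1/(1-\alpha)$. Let $\Delta$ be the infimum in the part being proved, and assume $\Delta>0$. In both parts $\Delta_s(\X b_\lambda)\ge\Delta$ for all $\lambda\ge\tau$. Taking $\lambda$ large shows that $\Delta\le1$. Let $\gamma\le1/24$ be a small constant depending only on $\alpha$ and on the part being proved, and set
$$\lambda_-=\tau/\gamma,\qquad\lambda_+=\frac\gamma\kappa\sqrt{\Delta/s}.$$
If $\lambda_+\le\lambda_-$, then $\Delta\le\Delta^\alpha\le(\kappa^2s\tau^2/\gamma^4)^\alpha$ and we are done. Otherwise $\kappa\sqrt s\,\tau\le\gamma^2\sqrt\Delta$. Condition (C2) and the event ${\cal E}$ then give
$$|b|_1\le2\kappa\sqrt s\,\|\X b\|\ \mbox{ if }|b|_0\le s,\qquad
\|P_I\varepsilon\|^2\le4\gamma^4\Delta\ \mbox{ if }|I|\le s.\eqno({\rm A.6})$$
From now on $\lambda,\mu\in[\lambda_-,\lambda_+]$.

\smallskip
{\it Step 1: centering at the best sub-model.} Let $b^*$ be a best $s$-sparse vector, with support $S$. The residual $h=f-\X b^*$ is orthogonal to the columns in $S$, and $\|\X b^*\|\le1$. Write
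$$\delta_\lambda=b_\lambda-b^*,\quad v_\lambda=\X\delta_\lambda,\quad t(\lambda)=\lambda|\delta_\lambda|_1,\quad D(\lambda)=|b_\lambda|_1-|b^*|_1 .$$
Feasibility gives $|\ip{x_j}{h-v_\lambda}|\le(1+\gamma)\lambda$ for all $j$. Therefore
$$\ip{v_\mu}{v_\lambda}\le\ip{v_\mu}{h}+(1+\gamma)\lambda|\delta_\mu|_1 .\eqno({\rm A.7})$$
Combining the case $\mu=\lambda$ with $\|v_\lambda\|^2-2\ip{v_\lambda}{h}\ge\Delta$ yields
$$\ip{v_\lambda}{h}\le(1+\gamma)t(\lambda),\qquad\|v_\lambda\|^2\le4t(\lambda),\qquad\Delta\le4t(\lambda).\eqno({\rm A.8})$$

Let $b^\circ$ minimize $\|f-\X b\|^2+\lambda|b|_1$. Then $|\ip{x_j}{f-\X b^\circ}|\le\lambda/2$, so $b^\circ$ is feasible for (2.2). Also
$$\tfrac12\lambda|b^\circ|_1=\ip{\X b^\circ}{f-\X b^\circ}\le\tfrac14 .$$
Thus $\lambda|b_\lambda|_1\le1/2$. By (A.6), $\lambda|b^*|_1\le2\gamma$. With (C2) and (A.8), this gives
$$t(\lambda)\le1,\qquad|\delta_\lambda|_2\le3\kappa\sqrt{t(\lambda)}.\eqno({\rm A.9})$$
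It follows that
$$0\le t(\lambda)-\lambda D(\lambda)\le2\lambda\sqrt s\,|\delta_\lambda|_2\le6\gamma\sqrt{\Delta\,t(\lambda)}\le12\gamma t(\lambda).\eqno({\rm A.10})$$

Put $y_\mu=\X z_\mu$ and $N(\mu)=|z_\mu|_1$. By (A.8) and (A.10), $D>0$, and so $N>0$ by (2.3). Formula (2.3) also gives $T_\mu\le D$. Dual feasibility gives (A.2) and $|\ip{y_\mu}{v_\lambda}|\le|\delta_\lambda|_1$. Moreover,
\begin{align*}
\ip{y_\mu}{v_\lambda}&=\ip{y_\mu}{\Y}-\ip{y_\mu}{\Y-\X b_\lambda}-\ip{y_\mu}{\X b^*}\\
&\ge|b_\mu|_1+\mu N(\mu)-\lambda N(\mu)-|b^*|_1=T_\mu(\lambda).
\end{align*}
By (A.10), condition (A.3) holds when $\gamma$ is small.

\smallskip
{\it Step 2: proof of (i).} For small $\gamma$, (A.7), (A.8) and (A.10) give (A.1) with $\rho=1$. Lemma~A.1 yields
$$t(\lambda_+)(\lambda_+/\lambda_-)^{2k-2}\le Ct(\lambda_-).\eqno({\rm A.11})$$
Since $t(\lambda_+)\ge\Delta/4$ and $t(\lambda_-)\le1$, we obtain $\Delta^k\le C(s\tau^2)^{k-1}$. This is (i).

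\smallskip
{\it Step 3: proof of (ii).} Call $\lambda$ {\it exceptional for} $j\in S$ if
$$\frac\gamma s\sqrt{t(\lambda)}<|b_j^*|\le6\kappa\sqrt{t(\lambda)} .$$
Suppose that $\lambda$ is not exceptional for any $j$. Write $t=t(\lambda)$ and take $\varsigma=3\kappa\sqrt t$ and $\vartheta=\gamma$. By (A.9), $\tilde I\subset S$, and $\tilde I$ contains every $j$ with $|b_j^*|>6\kappa\sqrt t$. Hence $w=\sum_{j\in S\setminus\tilde I}b_j^*x_j$ has norm at most $\gamma\sqrt t$. It is orthogonal to $h$, and
$$f-\hat f_{\lambda,\varsigma,\gamma}=(I_n-P_{\tilde I})\{h-\gamma v_\lambda+(1-\gamma)w\}-P_{\tilde I}\varepsilon .$$
By (A.6) and (A.8),
$$\Delta\le\Delta_s(\hat f_{\lambda,\varsigma,\gamma})\le-2\gamma\ip{v_\lambda}{h}+9\gamma^2t+4\gamma^4\Delta .$$
Thus $\ip{v_\lambda}{h}\le5\gamma t(\lambda)$. By (A.7) and (A.10), for small $\gamma$, condition (A.1) holds with $\rho=0$ on every interval without exceptional points.

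The exceptional points occupy a bounded number of scales. Indeed, $G_1(3/2)>1$, so the argument of Step~2 applies with $k=3/2$ on every subinterval. It gives $\mu/\lambda\le Ct(\lambda)/t(\mu)$ for $\lambda\le\mu$. If both points are exceptional for the same $j$, the right side is at most $36C\kappa^2s^2/\gamma^2$. All exceptional points are therefore covered by at most $s$ open intervals, each with a bounded ratio of endpoints.

We can now divide $[\lambda_-,\lambda_+]$ into at most $2s+1$ closed intervals $[\lambda_0,\lambda_1]$, each of which either has no exceptional point or satisfies $\lambda_1/\lambda_0\le C(\alpha,\kappa,s)$. On each of them $\lambda_1^aD(\lambda_1)\le C\lambda_0^aD(\lambda_0)$. In the first case this is Lemma~A.1 with $\rho=0$, and in the second it follows from the monotonicity of $D$. Multiplying these inequalities gives (A.11), and we conclude as in Step~2.\done

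{\it Proof of Lemma 4.1} \ Let $q\downarrow1$ with $q^R\to r$. The weight $\nu_{j+i}/N_j$ equals $a^{-1}\nu\{(q^{-i},q^{-i+1}]\}$. Since $a>1$, dominated convergence for the resulting Riemann sums gives
$$\frac{D_j}{u_jN_j}\to\frac1a,\qquad
\frac{\sum_m\nu_mv_j^\circ(m)}{D_j}\to-g_1(r),\qquad
\frac{\ip{v_j}{f^\circ}}{t_j}\to g_0(r),\eqno({\rm A.12})$$
and $\sum_m\nu_m|v_j^\circ(m)|/D_j$ stays bounded. None of these ratios depends on $j,J,\theta$ or $N_0$. If $\rho=1$, take $R=\log r/\log q$. If $\rho=0$, note that the last ratio in (A.12) is continuous in $R$ and that $g_0$ changes sign at $r_0$. We can therefore choose $R$ with $\ip{v_j}{f^\circ}=0$ and $q^R\to r_0$. This proves the second part of (c).

For $q$ near one, $\varphi_i>0$ for $i<0$, $\varphi_0=0$, $\varphi_1<0$, and $\varphi_i\le0$ for $i>1$. As $l$ grows, $\ip{y_l}{v_j}$ thus increases from zero to $D_j$, takes this value exactly at $l=j-1,j$, and then decreases towards $-(g_1+o(1))D_j$. This proves (b).

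Put $\psi_i=q^{-i}-\varphi_i$, so that $(f^\circ-v_j^\circ)(m)=u_j\psi_{m-j}$ for $m\le J+R$. We have $\psi_i=1-\eta_i$ for $i\le R-1$, and $0\le\psi_i\le1-\eta$ for $i\ge1$. The average of $\psi_i$ over $i\le m$, with weights proportional to $Q^i$, is $1-\eta$ for $m\le-2$. It is $1$ for $m=-1,0$, and at most $1-\eta(1-1/Q)$ for $m\ge1$. This proves (a).

Let $l\le j$. On the support of $v_l^\circ$ we have $\psi_{m-j}=1+o(1)$ uniformly, except possibly at the last point. There $\psi_{m-j}\in[0,1]$ and $\nu_m|v_l^\circ(m)|=o(D_l)$. The vector $\xi_j$ contributes only $-\eta^2t_j$, and only when $l=j$. Hence, uniformly in $l\le j$,
$$\ip{v_l}{f^\circ-v_j}=-(g_1+o(1))u_jD_l .\eqno({\rm A.13})$$
For $l>j$ write
$$\ip{v_l}{f^\circ-v_j}=\ip{v_l-v_j}{f^\circ}+\ip{v_j}{f^\circ-v_l}.$$
The first term lies in $[0,(g_0+o(1))u_jD_l]$, because $0\le t_l-t_j\le u_jD_l$. By (A.13), the second lies in $[-(g_1+o(1))u_jD_l,0]$. Now (4.2) gives (c).

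By (A.12) and (A.13), all inner products among $v_j$ and $v_{j+1}$ equal $(g_0+g_1+o(1))t_j$. Their inner products with $f^\circ$ equal $(g_0+o(1))t_j$. Since $g_1>g_0$, (d) follows.

Now fix $q$. The vectors $y_j/\sqrt{N_j}$ have Gram matrix $(Q^{-|j-l|/2})$, whose eigenvalues are bounded above and away from zero uniformly in $J$. By (A.12) and (A.13), the Gram entries of the vectors $v_j/\sqrt{t_j}$ are $O(q^{-(a-1)|j-l|/2})$. This gives the upper bound in (e). If $g=\sum\pi_jy_j/\sqrt{N_j}+\sum\omega_jv_j/\sqrt{t_j}$, its $\xi$-components give $\eta|\omega|_2\le\|g\|$. Then $|\pi|_2\le C(\|g\|+|\omega|_2)$, which gives the lower bound.\done

{\it Proof of Theorem 3.2} \ Use the design of Section~4. Its two blocks are orthogonal, so (2.2) splits into two separate programs. The second block is also orthogonal to $f$, so its contribution can only increase the error. We therefore consider the main columns alone. We locate the supports by constructing primal and dual solutions, as in the primal--dual witness method of Wainwright (2009).

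Let $\zeta>0$ be a small constant. If $A$ is large, a union bound over at most $2n$ vectors shows that, with probability at least $1-1/n$,
$$|\ip{w}{\varepsilon}|\le\zeta\tau\|w\|\eqno({\rm A.14})$$
whenever $w$ is a main column, an $\bar x_j$ or an $e_{j,i}$. We work on this event. The constants below do not depend on $\zeta,\tau,J$ or $j$. Recall that $u_j\ge\tau/2$ for $j\le J$.

\smallskip
{\it Step 1: primal points.} For $0\le j\le J$ define $w_j$ and $\lambda_j$ by
$$\ip{\bar x_l}{\Y-w_jv_j}=\lambda_j,\qquad l=j-1,j .$$
By Lemma~4.1(a) and (b), these equations read
$$\lambda_j-u_j+(w_j-1)D_j/N_l=\ip{\bar x_l}{\varepsilon}.$$
Their right sides are $O(\zeta\tau/\sqrt{N_j})$. Since $D_j/N_j\asymp u_j$ and $\|v_j\|\asymp u_j\sqrt{N_j}$, subtraction gives
$$|w_j-1|=O(\zeta),\qquad\|(w_j-1)v_j\|+|\lambda_j-u_j|=O(\zeta\tau).\eqno({\rm A.15})$$
Let $b^{(j)}$ be supported on decoy group $j$, with coefficient
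$$\frac{\chi w_jD_j}{m_{j-1}+m_j}+2\Big(1-\frac1{m_l}\Big)\ip{e_{l,i}}{\varepsilon}\eqno({\rm A.16})$$
on the column labelled $(l,i)$. The first term is of order $u_j$, so these coefficients are positive for small $\zeta$. The second terms sum to zero over $i$. Hence $|b^{(j)}|_1=\chi w_jD_j$, the component of $\X b^{(j)}$ in ${\cal H}$ is $w_jv_j$, and
$$\ip{e_{l,i}}{\Y-\X b^{(j)}}=0\qquad\mbox{for }l=j-1,j .$$
Thus $\ip{x}{\Y-\X b^{(j)}}=\lambda_j$ for every column $x$ in signal groups $j-1$ and $j$.

Each row of the Gram matrix of a simplex has absolute sum $2$. The second terms of (A.16) therefore change the inner product with any column by $O(\zeta\tau)$. For every other column $x$, Lemma~4.1(a) and (c), with (A.14) and (A.15), give
$$|\ip{x}{\Y-\X b^{(j)}}|\le(1-c_1)u_j+O(\zeta\tau)<\lambda_j .$$

We need one more point near the start of the path. Put $u^*=\ip{\bar x_{-1}}{f}$. This is a constant multiple of $\theta$ and is at least $q\theta$. Every column $x$ outside signal group $-1$ satisfies $|\ip{x}{f}|\le u^*/q$, by self-similarity and Lemma~4.1(c). Fix a constant $w_{-1}\in(0,1)$ with
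$$w_{-1}(D_0+u^*)\le\tfrac12u^*(1-1/q).\eqno({\rm A.17})$$
Define $b^{(-1)}$ as $b^{(0)}$ with $w_0$ replaced by $w_{-1}$, and put
$$\lambda_{-1}=\ip{\bar x_{-1}}{\Y-w_{-1}v_0}=w_{-1}u_0+(1-w_{-1})u^*+O(\zeta\tau).$$
For this point the residual inner products equal $\lambda_{-1}$ on signal group $-1$. Elsewhere their absolute values are at most $w_{-1}u_0+(1-w_{-1})u^*/q+O(\zeta\tau)<\lambda_{-1}$. For small $\zeta$ we also have $\lambda_{-1}>\lambda_0>\cdots>\lambda_J>0$ and $\lambda_J\le\tau$.

\smallskip
{\it Step 2: supports for $\lambda\in[\lambda_{l+1},\lambda_l]$, $-1\le l<J$.} Interpolate linearly between $b^{(l+1)}$ and $b^{(l)}$. The result is feasible at $\lambda$, and its residual inner products equal $\lambda$ on signal group $l$. Let $z^{(l)}$ put weight $\chi N_l/m_l$ on each column of that group, so that $\X z^{(l)}=\chi y_l$. The inner product of this vector with any signal column lies in $[0,\chi]$. With a column of decoy group $j$ it is $\ip{v_j}{y_l}/D_j$. By Lemma~4.1(b), this equals one for $j\in\{l,l+1\}$ and has absolute value less than one otherwise.

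The pair satisfies (2.4), so $z^{(l)}$ is a dual solution. Applying (2.4) to an arbitrary primal solution shows that it is nonnegative and supported on decoy groups $l$ and $l+1$. When $l=-1$, only decoy group $0$ occurs.

\smallskip
{\it Step 3: supports for $\lambda\ge\lambda_{-1}$.} Every solution has $|b|_1\le w_{-1}D_0$. Outside signal group $-1$, its residual inner products are at most $u^*/q+w_{-1}D_0+\zeta\tau$ in absolute value. By (A.17), this is less than $\lambda_{-1}$. Every dual solution $z$ is therefore supported on signal group $-1$. Let $\bar z$ be the sum of its entries. Averaging the dual constraints over that group gives $|\bar z|/N_{-1}\le1$. For a column $x$ of signal group $l\ge0$,
$$|\ip{x}{\X z}|=|\bar z|/N_l\le1/Q<1 .$$
Together with Step~2, this shows that no column of a signal group $l\ge0$ belongs to $\hat{\cal T}$.

\smallskip
{\it Step 4: prediction errors.} Define the gain of a fit $g$ by
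$$\Gamma(g)=\|f\|^2-\|f-g\|^2=2\ip{f}{g}-\|g\|^2 .$$
Let $b$ be a solution at $\lambda\in[\lambda_{l+1},\lambda_l]$ with $l\ge0$. The component of $\X b$ in ${\cal H}$ is $wv_l+w'v_{l+1}$, where $w,w'\ge0$ and
$$\chi(wD_l+w'D_{l+1})=|b|_1\ge|b^{(l)}|_1=\chi w_lD_l .$$
Since $D_{l+1}=q^aD_l$, we get $w+w'\ge q^{-2a}$ for small $\zeta$. The remaining component is orthogonal to $f^\circ$, so Lemma~4.1(d) gives $\Gamma(\X b)\le0$. For $\lambda\ge\lambda_0$ we have $\Gamma(\X b)\le2u^*|b|_1\le4u^*D_0$. Thus every solution at every $\lambda\ge\tau$ has gain $O(\theta^2)$.

Let ${\cal T}^*$ consist of signal group $-1$ and all decoys. If $\rho=0$, the decoys are orthogonal to $f$ by Lemma~4.1(c). Every $g$ in the span of the columns in ${\cal T}^*$ then satisfies
$$\Gamma(g)\le\|P_{{\cal T}^*}f\|^2\le\kappa_0m_{-1}(u^*)^2 .\eqno({\rm A.18})$$
In both parts of the theorem, the fits in question therefore have gain at most $C_1\theta^2$, for a constant $C_1$.

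On the other hand, $u_Ly_L$ is a combination of the $m_L$ columns of signal group $L$, and
$$\Gamma(u_Ly_L)\ge u_L^2N_L=N_0q^{(a-1)L}\theta^2 .$$
Choose a constant $L$ for which this is at least $(C_1+1)\theta^2$. Put $s=m_L$, and take $\tau_0$ so small that $J\ge L$. The excess error is then at least $\theta^2$, and (4.4) completes the proof.\done

{\it Proof of Corollary 3.3} \ Since $\tau$ is fixed, so are the $p_0$ main columns. Let their Gram matrix be the covariance matrix of the last $p_0$ covariates, and let $\beta$ represent $f$ in these columns. The other covariates are independent standard normal variables with zero coefficients. The population program for the main covariates is the one just studied, with $\varepsilon=0$.

We first show that every population dual solution $z$, at every $\lambda\ge\tau$, satisfies
$$|\ip{x}{\X z}|<1\quad\mbox{for all }x\mbox{ in signal groups }l\ge0.\eqno({\rm A.19})$$
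For $\lambda\ge\lambda_{-1}$ this is Step~3 above. Otherwise there is a $j$ such that the solution of Step~2 is positive on decoy group $j$ and has active constraints only in signal groups $j-1$ and $j$. By (2.4), $z$ is nonnegative and supported on these two groups, and
$$\ip{\bar d_j}{\X z}+\tfrac12\ip{e_{l,i}}{\X z}=1\qquad\mbox{for }l=j-1,j\mbox{ and all }i .$$
Averaging over $i$ gives $\ip{\bar d_j}{\X z}=1$, and hence $\ip{e_{l,i}}{\X z}=0$. So $\X z$ is a convex combination of $\chi y_{j-1}$ and $\chi y_j$, which proves (A.19).

Next consider the sample program restricted to the main covariates. Its Gram matrix and its inner products with $\Y$ converge in probability to their population values. Near these values the Gram matrix is uniformly invertible, so primal and dual solutions are bounded. Nonzero primal solutions occur only for bounded $\lambda$. Feasibility and equality in (2.3) pass to limits, so every limit of optimal pairs is an optimal population pair. By compactness, (A.19) and (2.4), with probability tending to one all solutions at all $\lambda\ge\tau$ are supported in ${\cal T}^*$ and have population gain at most $(C_1+\frac12)\theta^2$.

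It remains to restore the other covariates. By (4.4), every optimal pair $(b,z)$ of the restricted sample program satisfies, uniformly in $\lambda\ge\tau$,
$$\|\Y-\X b\|^2\le\|\varepsilon\|^2+(\kappa_0+o_p(1))p_0\lambda^2\le(\tfrac32+o_p(1))\lambda^2/\tau^2,$$
$$\|\X z\|^2\le(\kappa_0+o_p(1))p_0\le(\tfrac12+o_p(1))/\tau^2 .$$
Both vectors lie in the span of $\Y$ and the main columns. The other columns are independent of this span, so their projections onto it have squared norms distributed as $n^{-1}$ times a chi-squared variable with $p_0+1$ degrees of freedom. The largest is at most $2\log p/n+o_p(1)\le\tau^2/2+o_p(1)$. All their primal and dual constraints therefore hold strictly, with probability tending to one. By (2.4), every solution of the full program vanishes on these columns and solves the restricted program.

Part (i) follows with excess error at least $\theta^2/2$. For (ii), the rule $m$ uses only covariates in ${\cal T}^*$ and covariates independent of all the main ones. By joint normality, the best such rule is the linear projection of $\beta'X$ on the covariates in ${\cal T}^*$. Its gain is bounded by (A.18), and comparison with signal group $L$ completes the proof.\done

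\bigskip
\leftline{\large\bf References}

\begin{description}
\item Bertin, K., Le Pennec, E. and Rivoirard, V. (2011). Adaptive Dantzig density estimation. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 47}, 43--74.

\item Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.}, {\bf 37}, 1705--1732.

\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.}, {\bf 35}, 2313--2351.

\item de Castro, Y. (2013). A remark on the lasso and the Dantzig selector. {\it Statist. Probab. Lett.}, {\bf 83}, 304--314.

\item Drori, Y. and Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. {\it Math. Program.}, {\bf 145}, 451--482.

\item Efron, B., Hastie, T. and Tibshirani, R. (2007). Discussion of ``The Dantzig selector''. {\it Ann. Statist.}, {\bf 35}, 2358--2364.

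\item James, G. M. and Radchenko, P. (2009). A generalized Dantzig selector with shrinkage tuning. {\it Biometrika}, {\bf 96}, 323--337.

\item Koltchinskii, V. (2009). The Dantzig selector and sparsity oracle inequalities. {\it Bernoulli}, {\bf 15}, 799--828.

\item Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. {\it Ann. Statist.}, {\bf 39}, 2302--2329.

\item Lin, L., Zhu, L. and Gai, Y. (2010). Adaptive post-Dantzig estimation and prediction for non-sparse ``large $p$ and small $n$'' models. arXiv preprint, August 2010.

\item Meinshausen, N., Rocha, G. and Yu, B. (2007). A tale of three cousins: Lasso, L2Boosting and Dantzig. {\it Ann. Statist.}, {\bf 35}, 2373--2384.

\item Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. {\it J. Mach. Learn. Res.}, {\bf 11}, 2241--2259.

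\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\it IEEE Trans. Inform. Theory}, {\bf 55}, 2183--2202.

\item Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. {\it J. Mach. Learn. Res.}, {\bf 11}, 3519--3540.
\end{description}

\end{document}
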